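# Limits of the Faithful Embedding of a Quantified Dyadic Deontic Logic in HOL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shallow embedding of Carmo and Jones's dyadic deontic logic in higher-order logic with Henkin semantics is extended by quantifiers over all sets of worlds. It stays faithful at modal depth one, and at any depth for the two global operators, necessity and conditional obligation. A single quantifier over formulas of depth two in any one of the other four operators makes validity as hard as full second-order logic. For quantified global formulas, so does omitting any one of the five conditions on obligation.

If instead the intersection condition is weakened to its finite version, faithfulness for global formulas is provable in ZFC but, if ZF is consistent, not in ZF. For global ∀\*∃\*∀\* formulas it is equivalent over ZF to the existence of a nonprincipal ultrafilter on some set.

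## 1 Introduction

The dyadic deontic logic DDL of Carmo and Jones [7, 8] treats conditional obligation by a neighbourhood function $ob$, which is subject to five conditions. Benzmüller, Farjami and Parent [4] embed DDL in classical higher-order logic (HOL). They show that the embedding is *faithful*: a formula is valid exactly when its translation follows, under Henkin semantics, from the translated conditions. They propose higher-order variants of DDL as future work.

This article determines how far their theorem survives the first step in that direction, quantification over propositions. Such quantifiers are needed to say, for example, that every obligation can be met in more than one way. Since $ob$ is defined on all sets of worlds, we let them range over all sets of worlds.

Necessity and conditional obligation are called *global* operators. The four operators for actual and potential necessity and obligation are called *local*. The results are as follows, where "hard" means that validity in full second-order logic reduces to validity in the fragment. No computable translation into Henkin HOL with recursively enumerable axioms is faithful for a hard fragment.

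| Conditions on $ob$ | Formulas | Result |
|---|---|---|
| all five | global, or of modal depth at most one | faithful |
| all five | one quantifier, any one local operator, depth two | hard |
| any selection | global, prefix $\forall^*\exists^*$ | faithful |
| at least one omitted | global, prefix $\exists^*\forall^*$ | hard |
| all five, finite intersections only | global, prefix $\forall^*\exists^*\forall^*$ | faithful iff some set carries a nonprincipal ultrafilter |
| all five, finite intersections only | global | faithful for countable models iff $\omega$ carries a nonprincipal ultrafilter |

The last two equivalences are theorems of ZF, set theory without choice. They concern the intersection condition that Carmo and Jones gave in [7, p. 319]. For that version, whether the embedding is complete depends on the set theory in which the question is asked.

Propositional quantifiers are known to preserve decidability over S5 and to destroy axiomatisability over many weaker modal logics [11, 12, 13]. The mere failure of faithfulness for the local necessities is therefore expected. Our lower bounds start from Thomason's reduction of second-order logic to frame consequence [17] and bring it down to the least possible quantifier number, depth or alternation. Benzmüller and Paulson [5] embed quantified modal logics with restricted domains of propositions, and Benzmüller [2] examines which such domains the embedding matches. Here the comparison is with the full models of Carmo and Jones.

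The positive results rest on a description of $ob$ by an ideal. Its closest precedent is Kjos-Hanssen's classification of the finite models of a stronger system [14]. We also use the work of Tarski and Ershov on Boolean algebras [10, 15]. Ding [9] studies propositional quantifiers over algebras with a filter in the logic of belief.

Section 2 defines the logic. Section 3 recalls the embedding and prepares the algebraic tools. Section 4 proves the four theorems, and Section 5 concludes.

## 2 The Logic of Carmo and Jones with Propositional Quantifiers

Formulas are built from propositional symbols $x,y,\dots$ by $\neg$, $\vee$, the quantifier $\forall x$, and six modal operators:

- the *global* operators $\Box\varphi$ and $\bigcirc(\psi/\varphi)$;
- the *local* operators $\Box_a\varphi$, $\Box_p\varphi$, $\bigcirc_a\varphi$ and $\bigcirc_p\varphi$.

The other connectives, $\Diamond$ and $\exists$ are abbreviations. A formula is *global* if it has no local operator. Its *depth* is the maximal nesting of modal operators. A $\forall^*\exists^*$ formula consists of two such quantifier blocks, possibly empty, followed by a quantifier-free formula. Other prefixes are read in the same way.

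A *model* is a tuple $\langle S,av,pv,ob,V\rangle$. Here $S\ne\emptyset$, the valuation $V$ assigns a subset of $S$ to each symbol, $\emptyset\neq av(s)\subseteq pv(s)\subseteq S$, $s\in pv(s)$, and $ob:\mathcal P(S)\to\mathcal P(\mathcal P(S))$. We consider these conditions on $ob$:

- **(1)** $\emptyset\notin ob(X)$.
- **(2)** If $Y\cap X=Z\cap X$, then $Y\in ob(X)$ iff $Z\in ob(X)$.
- **(3)** If $\emptyset\ne\beta\subseteq ob(X)$ and $X\cap\bigcap\beta\ne\emptyset$, then $\bigcap\beta\in ob(X)$.
- **(3f)** Condition (3) holds for finite $\beta$.
- **(4)** If $Y\subseteq X\subseteq Z$ and $Y\in ob(X)$, then $(Z\setminus X)\cup Y\in ob(Z)$.
- **(5)** If $Y\subseteq X$, $Z\in ob(X)$ and $Y\cap Z\neq\emptyset$, then $Z\in ob(Y)$.

A *system* consists of any of (1), (2), (4), (5) and at most one of (3), (3f). There are 48 systems. DDL is the system (1)–(5), and $\mathrm{DDL}^f$ has (3f) in place of (3).

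Write $V(\varphi)$ for the set of worlds satisfying $\varphi$. The Boolean clauses are as usual, and

$$
\begin{array}{lll}
s\models\Box\varphi &\text{iff}& V(\varphi)=S,\\
s\models\bigcirc(\psi/\varphi)&\text{iff}& V(\psi)\in ob(V(\varphi)),\\
s\models\Box_a\varphi&\text{iff}& av(s)\subseteq V(\varphi),\\
s\models\bigcirc_a\varphi&\text{iff}& V(\varphi)\in ob(av(s))\text{ and }av(s)\not\subseteq V(\varphi),\\
s\models\forall x\,\varphi&\text{iff}& s\models\varphi\text{ for every value }X\subseteq S\text{ of }x.
\end{array}
$$

The clauses for $\Box_p$ and $\bigcirc_p$ use $pv$. A formula is *valid* in a system if it holds at every world of every model of that system.

## 3 Classical Higher-order Logic and Boolean Algebras

### 3.1 Henkin Models and the Semantical Embedding

HOL is simple type theory with primitive equality over the types $o$ of truth values and $i$ of worlds. Put $\tau=i\to o$. In a *Henkin model*, each domain $D_{\alpha\to\beta}$ is a set of functions from $D_\alpha$ to $D_\beta$, and every term must denote. In a *standard model* all functions are present. There is a sound and complete calculus for Henkin semantics, and a satisfiable theory in a countable signature has a countable Henkin model [3]. For countable signatures these facts require no choice.

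We treat propositional symbols as variables of type $\tau$. The embedding of [4], with the quantifier clause of [5], is

$$
\begin{aligned}
\lfloor x\rfloor&=x, & \lfloor\neg\varphi\rfloor&=\lambda s\,\neg\lfloor\varphi\rfloor s,\\
\lfloor\varphi\vee\psi\rfloor&=\lambda s\,(\lfloor\varphi\rfloor s\vee\lfloor\psi\rfloor s), & \lfloor\forall x\,\varphi\rfloor&=\lambda s\,\forall x\,\lfloor\varphi\rfloor s,\\
\lfloor\Box\varphi\rfloor&=\lambda s\,\forall t\,\lfloor\varphi\rfloor t, & \lfloor\bigcirc(\psi/\varphi)\rfloor&=\lambda s\; ob\,\lfloor\varphi\rfloor\lfloor\psi\rfloor,\\
\lfloor\Box_a\varphi\rfloor&=\lambda s\,\forall t\,(av\,s\,t\to\lfloor\varphi\rfloor t), & \lfloor\bigcirc_a\varphi\rfloor&=\lambda s\,(ob\,(av\,s)\lfloor\varphi\rfloor\wedge\neg\lfloor\Box_a\varphi\rfloor s),
\end{aligned}
$$

and likewise for $pv$. For a system $\Lambda$, let $\mathrm{Ax}_\Lambda$ be the HOL transcription of its conditions and of those on $av$ and $pv$. In (3) the variable $\beta$ has type $\tau\to o$. The embedding is *faithful* for a class of formulas in $\Lambda$ if, for each $\varphi$ in the class,

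$$\varphi\text{ is valid in }\Lambda\quad\text{iff}\quad \mathrm{Ax}_\Lambda\models^{\mathrm{HOL}}\forall s\,\lfloor\varphi\rfloor s .$$

The implication from right to left always holds, since a model of $\Lambda$ gives a standard model of $\mathrm{Ax}_\Lambda$. So the issue is whether $\neg\varphi$, when satisfied in a Henkin model, is also satisfied in a model.

For a Henkin model of $\mathrm{Ax}_\Lambda$ we write $S=D_i$ and $A=D_\tau$, identifying sets with characteristic functions. Every subset of $S$ that is definable with parameters lies in $A$. Hence $A$ is a field of sets containing the singletons, the sets $av(s)$ and $pv(s)$, and all truth sets. Translated formulas obey the clauses of Section 2, with valuations and quantifiers restricted to $A$. The conditions of $\Lambda$ hold for members of $A$. In the case of (3), this covers all definable $\beta$, in particular all finite ones.

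Call a formula *simple* if no local operator in it lies in the scope of a modal operator.

**Lemma 1.** For each simple $\varphi(x_1,\dots,x_k)$ there is a first-order formula $\varphi^*$, in the language of Boolean algebras with a binary predicate, such that in every Henkin model

$$s\models\varphi\quad\text{iff}\quad (A,ob)\models\varphi^*(\{s\},av(s),pv(s),V(x_1),\dots,V(x_k)).$$

For global $\varphi$ the arguments $av(s)$ and $pv(s)$ are not needed.

*Proof.* For global formulas use induction, representing worlds by atoms of $A$. A symbol $x$ becomes $\{s\}\subseteq x$. Connectives and quantifiers are kept. The truth set of a subformula $\psi$ is definable as the element whose atoms are those satisfying $\psi^*$, so the two global clauses are first-order. In a simple formula, each local operator has a global argument and is evaluated at $s$. Its clause is thus first-order in $av(s)$ or $pv(s)$. ∎

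### 3.2 Boolean Algebras with an Ideal

Ideals may be improper, and algebras may be trivial. For Boolean algebras with an ideal $I$, let $\sim_0$ mean agreement on the statements $1=0$ and $1\in I$. Let $\sim_{n+1}$ mean $\sim_0$ together with the following requirement: each element of either algebra has a partner in the other such that the restrictions to the two elements are $\sim_n$-related, and so are the restrictions to their complements. For plain algebras take $I=\{0\}$.

We use the usual Ehrenfeucht–Fraïssé facts. The relation $\sim_n$ has finitely many classes, each defined by a sentence. It is refined by $\sim_{n+1}$ and preserved by finite products. If two tuples cut their algebras into cells whose corresponding restrictions are $\sim_n$-related, then they satisfy the same formulas of quantifier rank at most $n$.

A *pair on $S$* is a field $A$ of subsets of $S$ containing the singletons, together with an ideal $I$ of $A$. It is *full* if $A=\mathcal P(S)$, and *free* if $I$ contains all singletons. A finite product of pairs is regarded as a pair on the disjoint union and called their *sum*.

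**Lemma 2.** Let $(A,I)$ and $(A',I')$ be free pairs on $S$ and $S'$. If $A/I\sim_nA'/I'$ and $\min(|S|,2^n)=\min(|S'|,2^n)$, then $(A,I)\sim_n(A',I')$. In particular, every field of subsets of $S$ containing the singletons is an elementary subalgebra of $\mathcal P(S)$.

*Proof.* The case $n=0$ is immediate. Assume the hypotheses for $n+1$. By symmetry it suffices to find a partner $X'$ for a given $X\in A$. Up to complementation there are three cases.

- Neither $X$ nor $S\setminus X$ is in $I$. Let $X'$ represent a partner of $[X]$ in $A'/I'$. All four sets lie outside the ideals, so they are infinite.
- $X\in I$ and $S\notin I$. Then $S$ and $S'$ are infinite. Choose $X'$ of size $\min(|X|,2^n)$. The quotients on $X$ and $X'$ are trivial. The complements are infinite and carry the original quotients.
- $S\in I$. All quotients are trivial. Since $|S|$ and $|S'|$ agree up to $2^{n+1}$, there is a finite or cofinite $X'$ such that the sizes of $X,X'$ agree up to $2^n$, as do those of their complements.

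In each case the induction hypothesis applies to both halves. For the last assertion, partition $S$ by the given parameters and apply the first assertion to each cell, with improper ideals. ∎

## 4 Quantified DDL as a Fragment of HOL

### 4.1 Soundness and Completeness for Tame Formulas

We first describe $ob$. The description resembles Anderson's reduction of obligation to necessity [1]. It applies to models as well, since these are standard Henkin models.

**Lemma 3.** In a Henkin model of $\mathrm{Ax}_{\mathrm{DDL}^f}$, either $ob$ is everywhere empty, or there is a definable ideal $I$ of $A$ such that, for all $X,Y\in A$,

$$Y\in ob(X)\quad\text{iff}\quad X\cap Y\ne\emptyset\ \text{ and }\ X\setminus Y\in I. \tag{$*$}$$

If (3) holds, one can take $I=\{B\in A: B\cap G=\emptyset\}$ for some $G\in A$. Conversely, for any ideal $I$ of $\mathcal P(S)$, the function given by $(*)$ satisfies $\mathrm{DDL}^f$. It satisfies DDL if $I$ is principal.

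*Proof.* Let $F=\{B\in A:S\setminus B\in ob(S)\}$. We first prove $(*)$ with $F$ for $I$.

If $Y\in ob(X)$, then $X\cap Y\in ob(X)$ by (2). This set is nonempty by (1), and $S\setminus(X\setminus Y)\in ob(S)$ by (4). Conversely, suppose that $X\cap Y\neq\emptyset$ and $S\setminus(X\setminus Y)\in ob(S)$. Then the latter set is in $ob(X)$ by (5), and $Y\in ob(X)$ by (2).

The family $F$ is closed downwards. Indeed, let $C\subseteq B\in F$ and $Y=S\setminus B$. Then $Y\in ob(Y\cup C)$ by (1) and (5), so $C\in F$ by the previous paragraph.

If $F=\emptyset$, then $ob$ is empty. Assume $F\neq\emptyset$. By (3f), the union of two members of $F$ is in $F$ unless it is $S$. If no such union is $S$, take $I=F$. Otherwise let $B\cup C=S$ with $B,C\in F$. Every $X\ne S$ then equals $(X\cap B)\cup(X\cap C)$ and lies in $F$. So $I=A$ works, because $X\cap Y\ne\emptyset$ implies $X\setminus Y\neq S$.

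Now assume (3), and put $G=\bigcap ob(S)\in A$. If $G\ne\emptyset$, then $G\in ob(S)$, so $S\setminus G$ is the largest member of $F$. If $G=\emptyset$, every singleton is in $F$. For nonempty $X\ne S$ in $A$, condition (3) applied to $\{S\setminus\{s\}:s\in X\}$ then gives $X\in F$. Again $I=A$ works.

For the converse, (1) and (2) are immediate. Conditions (3f) and (3) follow from closure of $I$ under the corresponding unions. For (4), note that $Z\setminus((Z\setminus X)\cup Y)=X\setminus Y$. For (5), note that $Y\setminus Z\subseteq X\setminus Z$. ∎

The *tame* formulas are those obtained from simple formulas by repeated capture-free substitution into one another. They include all quantifier-free formulas, all global formulas, and all formulas of depth at most one.

**Theorem 1.** The embedding is faithful for tame formulas in DDL.

*Proof.* Let $H$ be a Henkin model of $\mathrm{Ax}_{\mathrm{DDL}}$. Define a model $M$ with the same $S$, $av$ and $pv$. If $ob$ is empty in $H$, let it be empty in $M$. Otherwise take $G$ from Lemma 3 and define $ob$ on all subsets of $S$ by

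$$Y\in ob(X)\quad\text{iff}\quad X\cap Y\neq\emptyset\ \text{ and }\ X\cap G\subseteq Y.$$

Then $M$ is a DDL model. The same formula with parameter $G$ defines $ob$ in $A$ and in $\mathcal P(S)$. By Lemmas 1 and 2, a simple formula has the same truth set in $H$ and $M$ under every valuation in $A$. These truth sets lie in $A$, so the agreement is preserved by substitution. Hence a tame formula refuted in $H$ is refuted in $M$. ∎

This construction also supplies the extension of $ob$ from $D_\tau$ to $\mathcal P(S)$ that is left implicit in [4, Lemma 4].

### 4.2 One Quantifier and One Local Operator

Call a class of formulas *hard* in a system if validity in full second-order logic many-one reduces to validity of formulas of that class. The Henkin consequences of a recursively enumerable set of axioms are recursively enumerable, and second-order validity is not. So no computable translation with such axioms is faithful for a hard class.

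We use Thomason's theorem [17], combined with the standard reduction of second-order logic to its monadic fragment with one binary relation. *From a second-order sentence $\sigma$ one can compute formulas $\gamma,\delta$ of basic modal logic such that $\sigma$ is valid iff every Kripke frame validating $\gamma$ validates $\delta$.*

For a relation $R$, write $R[s]=\{t:sRt\}$ and $\langle R\rangle Z=\{s:R[s]\cap Z\neq\emptyset\}$. A *frame problem* consists of:

- a set $\Delta$ of ordered pairs from $\{1,\dots,n\}$, in which no index occurs twice;
- a Boolean combination $\theta$ of equations between Boolean terms in $X_1,\dots,X_n$ and parameters $\bar C$.

A *solution* is a set $D\neq\emptyset$ with a relation $R$ and subsets $\bar C$ such that, for all $X_1,\dots,X_n\subseteq D$,

$$\text{if } X_i=\langle R\rangle X_j\text{ for all }(i,j)\in\Delta,\text{ then }\theta .$$

**Lemma 4.** From $\sigma$ one can compute a frame problem that has a solution iff $\sigma$ is not valid.

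*Proof.* Read $\gamma$ and $\delta$ as terms in the Boolean operations and $\langle R\rangle$. Then $\sigma$ is not valid iff there are $D,R,\bar C$ such that, for all $\bar X$, we have $\gamma(\bar X)=D$ and $\delta(\bar C)\ne D$. Eliminate the occurrences $\langle R\rangle t$, innermost first. For each, take fresh variables $X_i,X_j$, replace the occurrence by $X_i$, add the hypothesis $X_j=t$, and put $(i,j)$ in $\Delta$. ∎

The next lemma stores all the variables in one, using disjoint copies of $D$. Let $\blacksquare$ and $\blacklozenge$ be the operators of basic modal logic.

**Lemma 5.** From a frame problem one can compute a quantifier-free basic modal formula $\varphi$ of depth two with the following properties.

1. If $\forall x\,\varphi$ holds at a point of any Kripke model, the problem has a solution.
2. If the problem has a solution, $\forall x\,\varphi$ holds at a point of a reflexive Kripke model.

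*Proof.* Let $u_0,\dots,u_n$ be pairwise incompatible, satisfiable conjunctions of literals in fresh symbols. For $i\ne j$ put

$$E_{ij}=\blacksquare\bigl(u_i\to(x\leftrightarrow\blacklozenge(u_j\wedge x))\bigr).$$

For a Boolean term $t$, obtain $t^\circ$ by replacing each $X_j$ with $\blacklozenge(u_j\wedge x)$ and each parameter with a fresh symbol. Put $(t_1=t_2)^\circ=\blacksquare(u_0\to(t_1^\circ\leftrightarrow t_2^\circ))$, and extend this to Boolean combinations of equations. Let $\varphi$ be the conjunction of

- (a) $\blacklozenge u_0\wedge(\blacksquare x\to\blacksquare\blacksquare x)$;
- (b) $E_{0j}\leftrightarrow E_{j0}$, for $1\le j\le n$;
- (c) $(X_i=X_k)^\circ\wedge(X_j=X_l)^\circ\to(E_{ij}\leftrightarrow E_{kl})$, for distinct $(i,j),(k,l)\in\Delta$;
- (d) $\bigl(\bigwedge_{(i,j)\in\Delta}E_{ij}\bigr)\to\theta^\circ$.

*Part 1.* Suppose $\forall x\,\varphi$ holds at $r$ in a Kripke model with relation $Q$. Put $U_j=Q[r]\cap V(u_j)$ and $D=U_0$. By (a), $D\ne\emptyset$. Taking $x=Q[r]$ in (a) shows that $Q[r]$ is closed under successors.

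Define $f_{ij}:\mathcal P(U_j)\to\mathcal P(U_i)$ by $f_{ij}(Z)=U_i\cap\langle Q\rangle Z$. As $x$ varies, the sets $P_j=V(x)\cap U_j$ range independently over all subsets of the $U_j$. At $r$, the formula $E_{ij}$ says $P_i=f_{ij}(P_j)$.

By (b), the maps $f_{0j}$ and $f_{j0}$ are mutually inverse. Hence the sets $X_j=f_{0j}(P_j)$ range independently over all subsets of $D$. Each translated equation has its intended meaning for these sets, with the parameters restricted to $D$. For $(i,j)\in\Delta$, the formula $E_{ij}$ says

$$X_i=g_{ij}(X_j),\qquad\text{where } g_{ij}=f_{0i}\circ f_{ij}\circ f_{j0}.$$

In (c) the four indices are distinct. Taking $X_j=X_l=Z$ and $X_i=X_k=g_{ij}(Z)$ therefore gives $g_{ij}(Z)=g_{kl}(Z)$. So all these maps are one map $g$. It preserves arbitrary unions, and thus equals $\langle R\rangle$, where $sRt$ iff $s\in g(\{t\})$. If $\Delta=\emptyset$, any $R$ will do. By (d), we have a solution.

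*Part 2.* Given a solution, take the points $D\times\{0,\dots,n\}$ and a root $r$. Let $Q$ consist of:

- all loops, and arrows from $r$ to every point;
- arrows in both directions between $(s,0)$ and $(s,j)$;
- arrows from $(s,i)$ to $(t,j)$ whenever $(i,j)\in\Delta$ and $sRt$.

Make $u_j$ true exactly on $D\times\{j\}$, using enough fresh symbols that $r$ can falsify every $u_j$. Interpret the parameters on $D\times\{0\}$. Then $f_{0j}$ and $f_{j0}$ are the natural identifications, and each $g_{ij}$ is $\langle R\rangle$. So (a)–(d) hold at $r$ for every value of $x$. ∎

**Theorem 2.** Let $\nabla$ be any one of $\Box_a,\Box_p,\bigcirc_a,\bigcirc_p$. The formulas $\exists x\,\psi$, where $\psi$ is quantifier-free of depth two and has no modal operator except $\nabla$, form a hard class in DDL.

*Proof.* Take a fresh symbol $d$, and put

$$\blacksquare\chi=\nabla(d\wedge\chi),\qquad \kappa=\nabla d\wedge\neg\nabla\neg d .$$

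With $\varphi$ from Lemma 5, we show that $\Phi=\forall x\,(\kappa\wedge\blacksquare\kappa\wedge\varphi)$ is satisfiable in DDL iff the frame problem has a solution. The theorem then follows from Lemma 4, by negating $\Phi$.

Suppose $\Phi$ holds at $r$. Let $N(s)$ be $av(s)$ or $pv(s)$, according to the subscript of $\nabla$. We define a relation $Q$ such that, at each world $s$ satisfying $\kappa$,

$$s\models\blacksquare\chi\quad\text{iff}\quad Q[s]\subseteq V(\chi).$$

If $\nabla$ is a necessity, take $Q[s]=N(s)$. If it is an obligation, then $ob$ is not empty. Take $G$ from Lemma 3 and put $Q[s]=N(s)\cap G$. Now $s\models\nabla\chi$ iff $N(s)$ meets both $V(\chi)$ and its complement, and $Q[s]\subseteq V(\chi)$. So $\kappa$ says that $\emptyset\ne Q[s]\subseteq V(d)$ and $N(s)\not\subseteq V(d)$. This gives the displayed equivalence.

The formula $\kappa$ does not contain $x$, and it holds at $r$ and throughout $Q[r]$. Since $\varphi$ has depth two, $\forall x\,\varphi$ holds at $r$ in the Kripke model $(S,Q,V)$. Lemma 5 gives a solution.

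Conversely, let $\forall x\,\varphi$ hold at a point of a reflexive Kripke model on $W$ with relation $Q$. Put $V(d)=W$. For a necessity, take $S=W$, $av(s)=pv(s)=Q[s]$ and empty $ob$. For an obligation, add a world $e$ and define $ob$ from $G=W$. Put $av(e)=pv(e)=\{e\}$, and $av(s)=pv(s)=Q[s]\cup\{e\}$ for $s\in W$. In both cases we have a DDL model in which $\kappa$ holds on $W$ and $\blacksquare$ has its original meaning there. So $\Phi$ is satisfied. ∎

By Theorem 1, neither the number of quantifiers nor the depth can be lowered.

### 4.3 Omitting a Condition

We now consider global formulas only. Once a condition is omitted, $ob$ can store an arbitrary upward closed family of sets.

**Lemma 6.** For each $k\in\{1,\dots,5\}$ there is a quantifier-free global formula $\eta_k(x)$, whose truth value never depends on the world, with the following property. Let $\mathcal E\subseteq\mathcal P(S)$ be upward closed, with $\emptyset\notin\mathcal E$, and let $e\in S$. Then some $ob$ satisfies all of (1)–(5) except possibly $(k)$, and makes $\eta_k(X)$ equivalent to $X\in\mathcal E$ for all $X\subseteq S\setminus\{e\}$.

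*Proof.* Use the following table.

| $k$ | $Y\in ob(X)$ iff | $\eta_k(x)$ |
|---|---|---|
| 1 | $X\cap Y\ne\emptyset$ or $X\in\mathcal E$ | $\bigcirc(\bot/x)$ |
| 2 | $X\cap Y\ne\emptyset$, $X\notin\mathcal E$ and $e\in Y\setminus X$ | $\Diamond x\wedge\neg\bigcirc(\top/x)$ |
| 3 | $X\cap Y\ne\emptyset$ and $X\setminus Y\notin\mathcal E$ | $\neg\bigcirc(\neg x/\top)$ |
| 4 | $X\cap Y\ne\emptyset$ and $X\notin\mathcal E$ | $\Diamond x\wedge\neg\bigcirc(\top/x)$ |
| 5 | $X\cap Y\ne\emptyset$ and $X\in\mathcal E$ | $\bigcirc(\top/x)$ |

The meaning of $\eta_k$ is immediate, as are (1), (2) and (3) where required.

In row 1, the conclusion of (4) holds if $(Z\setminus X)\cup Y$ is nonempty. Otherwise $Z=X$ and $Y=\emptyset$, so the conclusion is the hypothesis. Condition (4) is vacuous in row 2. It holds in row 3 as in Lemma 3, and in row 5 by upward closure. Condition (5) is immediate in row 1. In rows 2–4 it follows because the complement of $\mathcal E$ is closed downwards. ∎

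**Theorem 3.**

(a) In all 48 systems, the embedding is faithful for global $\forall^*\exists^*$ formulas.

(b) In each of the 46 systems other than DDL and $\mathrm{DDL}^f$, the global $\exists^*\forall^*$ formulas are hard.

*Proof.* (a) We use the finite subalgebra argument familiar from non-iterative logics [16]. Suppose $\exists\bar x\,\forall\bar y\,\psi$ holds at a world of a Henkin model, with $\psi$ quantifier-free and global. Let $B\subseteq A$ be the finite algebra generated by witnesses for $\bar x$ and the values of the free symbols. Take the atoms of $B$ as worlds, restrict $ob$ to $B$, and put $av(s)=pv(s)=\{s\}$.

Each condition is inherited, since only finite intersections occur. Under valuations in $B$, the formula $\psi$ has the same truth set in both structures. So the new model satisfies $\exists\bar x\,\forall\bar y\,\psi$ at the atom containing the given world.

(b) Choose an omitted condition $k$, where $k=3$ means that both versions are omitted. Write $\eta=\eta_k$. By Lemma 4, it suffices to turn a frame problem into a global $\forall^*\exists^*$ formula that is satisfiable iff the problem has a solution.

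Take symbols $d_0,d_1,d_2,m$ and symbols for the parameters. We use set notation, so that $x\subseteq y$ abbreviates $\Box(x\to y)$. All quantifiers below are restricted to subsets of $W=d_0\cup d_1\cup d_2$. Define

$$
\begin{aligned}
\mathrm{sing}(x)&:\quad x\ne\emptyset\wedge\neg\eta(x\cup m),\\
N_h(y,z)&:\quad y\subseteq d_h\wedge\forall v\subseteq d_h\,\bigl(\eta(v\cup z)\leftrightarrow v\cap y\neq\emptyset\bigr).
\end{aligned}
$$

Let $\Psi$ be the conjunction of:

1. $d_0\ne\emptyset\wedge\neg\eta(d_0)\wedge\neg\eta(d_1)\wedge\neg\eta(d_2)$;
2. $\forall x,y\,(x\subseteq y\wedge\eta(x)\to\eta(y))$;
3. $\forall x,y\,(\mathrm{sing}(x)\to x\subseteq y\vee x\cap y=\emptyset)$;
4. $\forall x\,\exists y,z\,\bigl(\eta(x)\to\mathrm{sing}(y)\wedge\mathrm{sing}(z)\wedge y\cup z\subseteq x\wedge\eta(y\cup z)\bigr)$;
5. $\forall x_1,\dots,x_n\subseteq d_0\ \forall\bar y,\bar z\,\Bigl(\bigwedge_{(i,j)\in\Delta}\bigl(N_2(z_j,x_j)\wedge N_1(y_j,z_j)\wedge N_0(x_i,y_j)\bigr)\to\theta'\Bigr)$.

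Here $\theta'$ is $\theta$ with each equation $t_1=t_2$ read as $\Box(d_0\to(t_1\leftrightarrow t_2))$. The universal quantifiers of the $N_h$ occur in an antecedent and under no modal operator. So $\Psi$ has a $\forall^*\exists^*$ prenex form.

Suppose $\Psi$ holds in a model. Call $s,t\in W$ *adjacent* if $\eta(\{s,t\})$, allowing $s=t$. By items 2–4, a subset of $W$ satisfies $\eta$ iff it contains adjacent points. By item 1, no $d_h$ contains such points. Therefore, if $Z$ lies within one of $d_0,d_1,d_2$, the formula $N_h(Y,Z)$ says that $Y$ is the set of points of $d_h$ adjacent to a point of $Z$.

On $D=d_0$, let $sRt$ mean that there is a path $s,s_1,s_2,t$ of adjacent points with $s_1\in d_1$ and $s_2\in d_2$. Item 5 then says that $(D,R)$, with the restricted parameters, is a solution.

Conversely, take a solution and put $d_h=D\times\{h\}$. Join $(s,0)$ to $(t,1)$ when $sRt$. For every $t$, join $(t,1)$ to $(t,2)$ and $(t,2)$ to $(t,0)$. Add two worlds $b,e$, put $V(m)=\{b\}$, and interpret the parameters on $d_0$.

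Let $\mathcal E$ consist of the sets that contain an edge, or contain $b$ and two distinct points of $W$. Take $ob$ from Lemma 6, and $av(s)=pv(s)=\{s\}$. On subsets of $W$, the formula $\eta$ now means "contains an edge" and $\mathrm{sing}$ means "is a singleton". So items 1–4 hold. The relation recovered above is $R$, so item 5 holds too. ∎

### 4.4 Finite Intersections and the Axiom of Choice

The remaining system is $\mathrm{DDL}^f$. **This subsection works in ZF.** Lemmas 1–3 and Theorem 1 used no choice. We also use the fact that an arithmetical theorem of ZFC is a theorem of ZF, by relativisation to the constructible universe.

Write $\bigcirc x$ for $\bigcirc(x/\top)$, and consider

$$\upsilon=\forall x\,\exists y\,\Bigl((\bigcirc x\leftrightarrow\neg\bigcirc\neg x)\wedge\bigl(\bigcirc x\to\Diamond(x\wedge y)\wedge\Diamond(x\wedge\neg y)\bigr)\Bigr).$$

It says that exactly one of any proposition and its negation is obligatory, and that every obligation can be met in two ways.

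**Lemma 7.** The formula $\upsilon$ has a $\mathrm{DDL}^f$ model on $S$ iff $S$ carries a nonprincipal ultrafilter. Whether or not such ultrafilters exist, $\upsilon$ holds in some Henkin model of $\mathrm{Ax}_{\mathrm{DDL}^f}$.

*Proof.* Suppose $\upsilon$ holds in a model. Then $ob$ is not empty, so Lemma 3 gives $ob(S)=\{Y\neq\emptyset:S\setminus Y\in I\}$. By the second conjunct, $ob(S)$ contains no singleton. Thus $I$ is proper and $ob(S)$ is its dual filter. By the first conjunct it is an ultrafilter. Conversely, the ideal dual to a nonprincipal ultrafilter gives a model of $\upsilon$ through $(*)$.

It follows that ZFC proves the consistency of $\mathrm{Ax}_{\mathrm{DDL}^f}\cup\{\forall s\,\lfloor\upsilon\rfloor s\}$ in the HOL calculus. This statement is arithmetical, so ZF proves it as well. The completeness theorem supplies a Henkin model. ∎

For a Boolean algebra, call an element *atomless* if no atom lies below it, and *atomic* if no nonzero atomless element lies below it. The *derivative* of the algebra is its quotient by the ideal of joins of an atomic and an atomless element. Let $k,m\in\omega$ and $\varepsilon\in\{0,1\}$, with $m+\varepsilon>0$. The theory $T(k,m,\varepsilon)$ says that the $k$-th derivative has exactly $m$ atoms, and has a nonzero atomless element iff $\varepsilon=1$.

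Tarski's classification [15, §18] yields the following. *Each $T(k,m,\varepsilon)$ is complete, and every sentence consistent with the theory of nontrivial Boolean algebras follows from one of them.* The second assertion uses compactness: every finite part of the axioms for an infinite Tarski invariant holds under a finite invariant. Both assertions are arithmetical, so they are available in ZF.

In ZFC, Ershov [10] realised every elementary type of Boolean algebra as a quotient of $\mathcal P(\omega)$. We need a version of this that uses one ultrafilter and no further choice.

**Lemma 8.** Suppose $\omega$ carries a nonprincipal ultrafilter $\mathcal U$. Then every sentence true in a nontrivial Boolean algebra is true in $\mathcal P(\omega)/J$ for some proper ideal $J$ containing the finite sets.

*Proof.* Each infinite subset of $\omega$ has two canonical infinite *halves*, consisting of its elements in even and in odd positions. In particular, $\mathcal P(\omega)/\mathrm{Fin}$ is atomless. The quotient by the ideal dual to $\mathcal U$ has two elements. Finite sums of these two pairs realise all the theories $T(0,m,\varepsilon)$ on countably infinite sets.

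It remains to raise $k$ by one. Given a proper ideal $J\supseteq\mathrm{Fin}$ on $\omega$, we construct an ideal $J^+$ on $\omega\times\omega$ whose quotient has derivative $\mathcal P(\omega)/J$. For $X\subseteq\omega\times\omega$ put $X_n=\{t:(n,t)\in X\}$, and

$$u(X)=\{n:X_n\in\mathcal U\},\qquad v(X)=\{n:X_n\text{ is infinite}\}.$$

The map $u$ is a surjective Boolean homomorphism, $v$ preserves finite unions, and $u(X)\subseteq v(X)$. Hence

$$J^+=\{X:u(X)=\emptyset\text{ and }v(X)\in J\}$$

is a proper ideal containing the finite sets. We establish three facts about its quotient.

*The element $[X]$ is atomless iff $u(X)=\emptyset$.* If $n\in u(X)$, then $\{n\}\times X_n$ represents an atom, since a subset of it is outside $J^+$ exactly when its section is in $\mathcal U$. Suppose instead that $u(X)=\emptyset$, and let $Y\subseteq X$ be outside $J^+$. Then $v(Y)\notin J$. Halving all infinite sections of $Y$ gives two disjoint subsets outside $J^+$, so $[Y]$ is not an atom.

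*The element $[X]$ is atomic iff $v(X)\in J$.* If $v(X)\in J$, every $Y\subseteq X$ with $u(Y)=\emptyset$ is in $J^+$. If $v(X)\notin J$, take from each infinite $X_n$ the first of its halves that is not in $\mathcal U$. The resulting $Y\subseteq X$ has $u(Y)=\emptyset$ and $v(Y)=v(X)$. So $[Y]$ is nonzero and atomless.

*The element $[X]$ is a join of an atomic and an atomless element iff $u(X)\in J$.* Necessity follows from the first two facts and $u\subseteq v$. For sufficiency, split $X$ into $X\cap(u(X)\times\omega)$ and the remainder.

Thus $u$ induces an isomorphism from the derivative onto $\mathcal P(\omega)/J$. Identifying $\omega\times\omega$ with $\omega$ and iterating, we realise every $T(k,m,\varepsilon)$. ∎

**Theorem 4 (ZF).** The following hold for $\mathrm{DDL}^f$.

(a) The embedding is faithful for global $\forall^*\exists^*\forall^*$ formulas iff it is faithful for the single formula $\neg\upsilon$, iff some set carries a nonprincipal ultrafilter.

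(b) Every global formula refuted in a Henkin model of the axioms is refuted in a countable model iff $\omega$ carries a nonprincipal ultrafilter. In that case the embedding is faithful for all global formulas.

*Proof.* The formula $\neg\upsilon$ has a prenex form with prefix $\exists\forall$. By Lemma 7, the ultrafilter assumptions are therefore necessary in both parts. We prove that they suffice.

Let a global formula $\chi$ hold at a world $s$ of a Henkin model $H$ of the axioms. We may take $H$ countable. If $ob$ is empty, the proof of Theorem 1 gives a model of $\chi$ on the same worlds. Otherwise let $I$ be the ideal from Lemma 3, and put

$$G=\{t:\{t\}\notin I\}\in A.$$

On $G$ the ideal is zero, and on $S\setminus G$ the pair is free. If $C\in A$ is contained in $G$ or belongs to $I$, Lemma 2 shows that the pair on $C$ is elementarily equivalent to the full pair on $C$ with the zero or the improper ideal, respectively. Call this the *full version* of $C$.

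Any full pair on a nonempty set yields a $\mathrm{DDL}^f$ model by $(*)$, with $av(t)=pv(t)=\{t\}$. So it suffices to construct a suitable full pair.

*Part (b).* By Lemma 1 and $(*)$, the statement that $\chi$ holds at some world under some valuation is a first-order sentence about $(A,I)$. Let $n$ be its quantifier rank. Replace $G$ by its full version, and do the same for $S\setminus G$ if that set is in $I$.

Otherwise $S\setminus G$ is infinite and has a nontrivial quotient. Apply Lemma 8 to the sentence defining the $\sim_n$-class of that quotient. By Lemma 2, the pair on $S\setminus G$ is then $\sim_n$-related to some $(\mathcal P(\omega),J)$, and we use this as its replacement.

The sum of the two replacements is a full pair on a countable set, and it is $\sim_n$-related to $(A,I)$. So $\chi$ has a countable model.

*Part (a).* Let $\mathcal U$ be a nonprincipal ultrafilter on a set $T$, and let $\chi=\exists\bar x\,\forall\bar y\,\exists\bar z\,\psi$ with $\psi$ quantifier-free. Fix witnesses for $\bar x$. Together with $G$, $\{s\}$ and the values of the free symbols, they partition $S$ into finitely many nonempty cells. Replace each cell $C$ by a full pair $C^*$:

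- (i) If $C\subseteq G$ or $C\in I$, take its full version. This applies in particular to $\{s\}$.
- (ii) Otherwise the pair on $C$ is free and has a nontrivial quotient. If that quotient is finite, with $m$ atoms, take the sum of $m$ copies of $\mathcal P(T)$ with the ideal dual to $\mathcal U$.
- (iii) If that quotient is infinite, take $(\mathcal P(\omega),\mathrm{Fin})$.

The *status* of a set records whether it is empty, nonempty and in the ideal, or outside the ideal. Partitions below have finitely many labelled parts, possibly empty, which belong to the relevant field. Put $l=2^{|\bar z|}$.

*Claim.* For every partition $\pi^*$ of $C^*$ there is a partition $\pi$ of $C$ with the same statuses, such that every refinement of $\pi$ into $l$ pieces per part is matched, status for status, by a refinement of $\pi^*$.

In cases (i) and (ii), the two pairs are elementarily equivalent by Lemma 2. A single sentence says that there is a partition with the statuses of $\pi^*$ and with exactly its finitely many realisable refinement patterns. This sentence transfers to $C$.

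In case (iii), match empty parts with empty parts, and nonempty finite parts with distinct singletons of $C$. At least one part of $\pi^*$ is infinite. Divide the remainder of $C$ into as many sets outside $I$ as there are infinite parts. This is possible because the quotient is infinite.

Now consider a refinement of $\pi$. A singleton has only one nonempty piece, which we match with the whole corresponding finite part. A part outside $I$ has at least one piece outside $I$. In the corresponding infinite subset of $\omega$, use singletons for the nonempty pieces in $I$, and divide the rest into infinite sets for the pieces outside $I$. This proves the claim.

Take the sum of the $C^*$. Interpret each of $\bar x$ and each free symbol by the union of those $C^*$ for which $C$ lay in its old value. Given arbitrary values of $\bar y$ in this model, the claim supplies, cell by cell, values of $\bar y$ in $H$. Choose witnesses for $\bar z$ in $H$, and transfer them back by the claim.

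The two resulting partitions have the same statuses, and hence so do corresponding unions of their pieces. By $(*)$, the global operators depend only on such statuses. By induction, each subformula of $\psi$ therefore denotes corresponding unions in the two structures. So $\psi$ holds at $s$ in the new model. As the values of $\bar y$ were arbitrary, $\chi$ holds there. ∎

Blass [6] showed that, if ZF is consistent, it remains so with the statement that every ultrafilter on every set is principal. ZFC proves that $\omega$ carries a nonprincipal ultrafilter. Theorems 1, 3 and 4 thus combine as follows.

**Corollary 1.** In ZFC, exactly two of the 48 systems are faithfully embedded for all global formulas, namely DDL and $\mathrm{DDL}^f$. For DDL this faithfulness is provable in ZF. For $\mathrm{DDL}^f$ it is independent of ZF, provided ZF is consistent.

## 5 Conclusion

The faithfulness theorem of Benzmüller, Farjami and Parent extends to all tame formulas with propositional quantifiers. With a local operator it fails at one quantifier and depth two. With a condition omitted it fails for global $\exists^*\forall^*$ formulas. Both thresholds are optimal, and neither failure can be repaired by recursively enumerable axioms. With finite intersections, faithfulness for global formulas requires a fragment of the axiom of choice.

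Two questions remain open. First, Theorem 4 places faithfulness for all global formulas of $\mathrm{DDL}^f$, over models of arbitrary size, between the existence of a nonprincipal ultrafilter on $\omega$ and on some set. We have not determined its exact strength. Second, the hardness proofs use an unbounded supply of free propositional symbols. It would be useful to know how few suffice at the same depth and prefix.

## References

1. A. R. Anderson. A reduction of deontic logic to alethic modal logic. *Mind* 67, 1958.
2. C. Benzmüller. Proofs without nominals: Gödel's ontological argument, its shallow embedding, and the open questions of the Monatshefte Notes. arXiv:2609.36279, 2026.
3. C. Benzmüller, C. Brown, M. Kohlhase. Higher-order semantics and extensionality. *Journal of Symbolic Logic* 69, 2004.
4. C. Benzmüller, A. Farjami, X. Parent. Faithful semantical embedding of a dyadic deontic logic in HOL. arXiv:1802.08454, 2018.
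5. C. Benzmüller, L. C. Paulson. Quantified multimodal logics in simple type theory. *Logica Universalis* 7, 2013.
6. A. Blass. A model without ultrafilters. *Bulletin de l'Académie Polonaise des Sciences* 25, 1977.
7. J. Carmo, A. J. I. Jones. Deontic logic and contrary-to-duties. In *Handbook of Philosophical Logic*, 2nd ed., vol. 8, pp. 265–343. Kluwer, 2002.
8. J. Carmo, A. J. I. Jones. Completeness and decidability results for a logic of contrary-to-duty conditionals. *Journal of Logic and Computation* 23:585–626, 2013.
9. Y. Ding. On the logic of belief and propositional quantification. *Journal of Philosophical Logic* 50, 2021.
10. Yu. L. Ershov. Decidability of the elementary theory of relatively complemented distributive lattices and of the theory of filters (in Russian). *Algebra i Logika* 3, 1964.
11. K. Fine. Propositional quantifiers in modal logic. *Theoria* 36, 1970.
12. P. Fritz. Axiomatizability of propositionally quantified modal logics on relational frames. *Journal of Symbolic Logic*, published online 2022.
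13. M. Kaminski, M. Tiomkin. The expressive power of second-order propositional modal logic. *Notre Dame Journal of Formal Logic* 37, 1996.
14. B. Kjos-Hanssen. Classification and deontic explosion for contrary-to-duty obligations. arXiv:2604.17703, 2026.
15. S. Koppelberg. *Handbook of Boolean Algebras*, vol. 1. North-Holland, 1989.
16. D. Lewis. Intensional logics without iterative axioms. *Journal of Philosophical Logic* 3, 1974.
17. S. K. Thomason. Reduction of second-order logic to modal logic. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 21, 1975.
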